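\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\matern}{Mat\'ern}

\title{A Dichotomy for the Cost of Gaussian Likelihoods of Stationary Markov Random Fields on Incomplete Planar Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{guinness2015} computed exact likelihoods for stationary Gaussian Markov random fields on incomplete grids, by a method that breaks down when many scattered values are missing. We study what arbitrary missingness costs. The spectral density is $(p+\kappa^2)^{-\alpha}$, for a fixed nonnegative trigonometric polynomial $p$ with rational coefficients and a positive integer $\alpha$. The field is observed with a nugget on any subset of an $L\times L$ grid, and the parameters and the error tolerance range over powers of $L$. Nested dissection gives the likelihood and the Kriging variances for the price of one $L\times L$ matrix product. We prove that if the zero set of $p$ contains a curved arc or two nonparallel segments, then, up to a factor $L^{\epsilon}$, the likelihood is as hard as counting triangles in a graph with $L$ vertices, and the Kriging variances are as hard as multiplying binary $L\times L$ matrices. For every other $p$, a randomized correction of a block Vecchia approximation beats nested dissection by a power of $L$, whatever exponent above two is used for matrix multiplication. For the separable exponential covariance, such a saving would give a faster way to count triangles, even when the range is a fixed fraction of the domain and the nugget is confined to a fixed interval. The lower bounds concern worst-case patterns and high accuracy.
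\end{abstract}

\section{Introduction}

Gridded data from satellites, images, and field trials are rarely complete. Clouds, coastlines, and failed plots remove values, and they remove with them the Toeplitz and Kronecker structure that makes Gaussian models convenient on grids. We consider the model
\begin{align*}
Y(\bm{x}) = Z(\bm{x}) + \varepsilon(\bm{x}), \qquad \bm{x}\in S\subset\{1,\ldots,L\}^2,
\end{align*}
where $Z(\cdot)$ is a stationary, mean zero Gaussian process on $\Z^2$, and the nugget terms $\varepsilon(\bm{x})$ are independent $N(0,\sigma^2)$. Let $\bm{Y}$ hold the $n\le L^2$ observations, and let $\Sigma_S$ be the covariance matrix of $Z(\cdot)$ on $S$. Estimation and model comparison use the loglikelihood
\begin{align*}
-\frac{n}{2}\log(2\pi)-\frac12\log\det(\Sigma_S+\sigma^2I)-\frac12\bm{Y}'(\Sigma_S+\sigma^2I)^{-1}\bm{Y},
\end{align*}
and maps of uncertainty use the $L^2$ Kriging variances $\Var(Z(\bm{x})\,|\,\bm{Y})$.

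The process is a Gaussian Markov random field (GMRF) when the reciprocal of its spectral density is a trigonometric polynomial. \citet{rue2005} computed the likelihood of such a field on a complete rectangle without imposing artificial boundary conditions. \citet{guinness2015} allowed a nugget and missing values. They factor a dense matrix indexed by the observations that lack a neighbor, and they identify numerous scattered missing values as the case that their method cannot handle. One can avoid this by keeping the missing sites as latent variables and applying nested dissection \citep{george1973,lipton1979}. The cost is then $O(L^3)$ for every pattern, or $O(L^w)$ if $k\times k$ matrices are multiplied in $O(k^w)$ operations with $w>2$. But the same bound holds for a nonstationary GMRF with unrelated coefficients at every site. Is stationarity of any computational use once values are missing?

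For elliptic models, such as the \matern\ family, inverses are compressible and there are much faster methods under various conditions on the design \citep{bebendorf2003,schafer2021,angleitner2021}. Those results rest on elliptic regularity rather than on stationarity. For separable models, a complete grid is easy, and fast multiplication by $\Sigma_S$ survives the deletion of observations. The log determinant is then approximated, or its gradient is estimated by simulation \citep{wilson2014,lin2025}. \citet{gao2017} describe a similar obstacle for the standard algorithms for crossed random effects. In the other direction, \citet{musco2018} proved that accurate log determinants of general matrices can detect triangles in graphs. Their reduction writes the graph into the entries of the matrix. Here the model has only a few parameters, and the graph would have to be written into the set $S$. We are not aware of earlier lower bounds of that kind for stationary fields.

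This paper answers the question, at the level of exponents, for the spectral densities $(p+\kappa^2)^{-\alpha}$, when the parameters and the error tolerance range over powers of $L$. The answer can be read from the zero set of the trigonometric polynomial $p$. If that set has two different tangent directions, then missing values can encode an arbitrary binary matrix of order almost $L$. A faster likelihood would count triangles faster, and faster Kriging variances would multiply binary matrices faster. In every other case, with no ellipticity assumption, we improve the exponent $w$ for all patterns at once.

In Section \ref{costsection}, we state these results and describe the ideas behind them. Section \ref{separablesection} treats the separable exponential model at ordinary parameter values. Section \ref{discussionsection} discusses the scope of the results, and the proofs are in Appendix \ref{proofsection}.

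\section{The Cost of Gaussian Likelihood Calculations}\label{costsection}

Fix an integer $\alpha\ge1$ and an even trigonometric polynomial $p\ge0$ on the two-dimensional torus, not identically zero, with rational coefficients and degree at most $r$ in each variable. The covariances are
\begin{align}\label{model}
K(\bm{h})=\int f(\om)e^{i\om'\bm{h}}\,d\om,\qquad f(\om)=\big(p(\om)+\kappa^2\big)^{-\alpha},
\end{align}
where $d\om$ has total mass one. A scale parameter can be absorbed into $\bm{Y}$ and $\sigma$. We write $\Sigma$ for the covariance matrix of $Z(\cdot)$ on the complete grid.

We count arithmetic operations, comparisons, square roots, and standard normal draws. A quantity is {\it computable in $O(L^\beta)$ operations}, with $\beta\ge2$, if for every constant $C$ there is an algorithm of that cost that returns it with absolute error at most $L^{-C}$, with probability at least $2/3$, whenever
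\begin{align*}
S\subset\{1,\ldots,L\}^2,\qquad L^{-C}\le\kappa\le1,\qquad 0\le\sigma\le L^C,\qquad \|\bm{Y}\|\le L^C.
\end{align*}
Thus the inputs and outputs have $O(\log L)$ digits. The algorithm and the implied constants may depend on $p$, $\alpha$, and $C$. The symbol $\Ot$ hides logarithmic factors.

We call $w\in(2,3]$ {\it admissible} if real $k\times k$ matrices can be multiplied in $O(k^w)$ operations. Inverses, determinants, and QR factorizations then have the same cost \citep{bunch1974,demmel2007}. Ordinary multiplication gives $w=3$, and a recent preprint bounds the infimum $w_*$ of the admissible exponents by $9/4$ \citep{openai2026}. A symmetric matrix is {\it polynomially conditioned} if its eigenvalues lie between $L^{-O(1)}$ and $L^{O(1)}$. A matrix is {\it negligible} if its norm is $O(L^{-N})$ for every $N$, and it has {\it numerical rank} $k$ if it differs negligibly from a matrix of rank at most $k$.

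We first establish the baseline. The range of the field can be far larger than the grid, so a single fast Fourier transform of $f$ need not give the covariances accurately. They are nevertheless inexpensive.

\begin{lemma}\label{covlemma}
For every $\epsilon>0$, the covariances $K(\bm{h})$ at all lags of size $O(L)$ are computable in $O(L^{2+\epsilon})$ operations.
\end{lemma}

As in \citet{wilson2014}, we complete the grid with uninformative observations. For a large constant $C_1$, give each missing site the value zero and noise variance $L^{C_1}$, and give each observed site noise variance $\sigma^2+L^{-C_1}$. Let $V$ be the resulting diagonal matrix. The eigenvalues of $\Sigma$ lie between a positive constant and $\kappa^{-2\alpha}$. Hence, apart from a known additive constant in the loglikelihood, this changes the loglikelihood and the Kriging variances by $L^{O(1)-C_1}$, where the $O(1)$ does not depend on $C_1$.

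Divide the grid into $b\times b$ tiles. The {\it frame} of a tile consists of its outer $\alpha r$ layers, and $\Gamma$ is the union of the frames. By the Markov property, $\bm{Y}\,|\,\bm{Z}_\Gamma\sim N(W\bm{Z}_\Gamma,\Lambda)$, where $W$ and $\Lambda$ are block diagonal with one block per tile. Define
\begin{align*}
J=W'\Lambda^{-1}W,\qquad B=\Sigma_\Gamma+J^{-1},\qquad \widehat{\bm{Z}}=J^{-1}W'\Lambda^{-1}\bm{Y}.
\end{align*}
The next proposition applies the boundary decomposition of \citet{rue2005} to each tile.

\begin{proposition}\label{tileprop}
With these definitions,
\begin{align*}
(a)\quad &\det(\Sigma+V)=\det(\Lambda)\det(J)\det(B),\\
(b)\quad &\bm{Y}'(\Sigma+V)^{-1}\bm{Y}=\bm{Y}'\Lambda^{-1}\bm{Y}-\widehat{\bm{Z}}'J\widehat{\bm{Z}}+\widehat{\bm{Z}}'B^{-1}\widehat{\bm{Z}},\\
(c)\quad &B^{-1}=W'(\Sigma+V)^{-1}W.
\end{align*}
Forming $J^{-1}$ and $\widehat{\bm{Z}}$ takes $O(L^2b^{w-2})$ operations. So does recovering the loglikelihood and the Kriging variances from $\det(B)$, $B^{-1}\widehat{\bm{Z}}$, and the diagonal blocks of $B^{-1}$ that correspond to tiles.
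\end{proposition}

With a single tile, $B$ has order $O(L)$. The loglikelihood and the Kriging variances of every model \eqref{model} are therefore computable in $O(L^w)$ operations. Whether one can do better depends on the zero set $\cZ=\{\om:p(\om)=0\}$, which is a finite union of points and analytic arcs.

\vskip11pt

\noindent{\bf Definition}: We say that $p$ is {\it crossing} if $\cZ$ contains a curved arc or two nonparallel line segments.

\vskip11pt

The lattice \matern\ models used by \citet{guinness2015} have $p=4-2\cos\omega_1-2\cos\omega_2$, which is not crossing. Neither is the diffusion model $p=|1-e^{i\omega_2}(1+\cos\omega_1)/2|^2$, nor any $p$ that vanishes only at isolated points and on parallel lines. The oscillating fields of \citet{lindgren2011} correspond to $p=(4-2\cos\omega_1-2\cos\omega_2-c)^2$, which is crossing for $0<c<8$. So are the wave model $p=(\cos\omega_1-\cos\omega_2)^2$ and the row and column model $p=(1-\cos\omega_1)(1-\cos\omega_2)$.

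\begin{theorem}\label{hardtheorem}
Let $p$ be crossing, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] If the loglikelihood is computable in $O(L^\beta)$ operations, then the triangles of any graph with $k$ vertices can be counted in $O(k^{\beta+\epsilon})$ operations.
\item[(b)] If the Kriging variances are computable in $O(L^\beta)$ operations, then the integer product of any two $k\times k$ binary matrices can be found in $O(k^{\beta+\epsilon})$ operations.
\end{itemize}
\end{theorem}

\begin{theorem}\label{easytheorem}
If $p$ is not crossing, there is a constant $c_p>0$ such that, for every admissible $w$, the loglikelihood and the Kriging variances are computable in $O(L^{w-c_p(w-2)^2})$ operations.
\end{theorem}

Neither theorem assumes an unproved hypothesis. The reduction in Theorem \ref{hardtheorem} makes no use of fast matrix multiplication, so any method that improves on the exponent $3$ for the Kriging variances of one crossing model is itself a fast method for multiplying matrices. In contrast, Theorem \ref{easytheorem} improves on that exponent with ordinary linear algebra. It is commonly conjectured that even detecting a triangle takes $k^{w_*-o(1)}$ operations \citep{abboud2014,nogler2026}. Letting $w$ decrease to $w_*$ gives the following classification.

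\begin{corollary}\label{dichotomy}
Suppose that $w_*>2$ and that triangles cannot be counted in $O(k^\beta)$ operations for any $\beta<w_*$. Then the loglikelihood is computable in $O(L^\beta)$ operations for some $\beta<w_*$ if and only if $p$ is not crossing.
\end{corollary}

\subsection{Encoding Matrices in Missing Values}

Setting $\bm{Y}=\bm{0}$ and $\sigma^2=1/t$ in the loglikelihood gives
\begin{align*}
\varphi_t(S)=\log\det(I+t\Sigma_S).
\end{align*}
For complex arrays $a_1,\ldots,a_4$ on the grid, let $D_j$ be the diagonal matrix with entries $a_j$, and put
\begin{align*}
T_{ijkl}=\tr(D_i\Sigma D_j\Sigma D_k\Sigma D_l\Sigma),\qquad T(a_1,a_2,a_3,a_4)=T_{1234}+T_{1243}+T_{1324}.
\end{align*}

\begin{lemma}\label{quarticlemma}
Suppose that the arrays have disjoint supports, and that their entries and $\|\Sigma\|$ are at most $L^{O(1)}$. Fix $N$. Then $T(a_1,a_2,a_3,a_4)$ can be found to within $L^{-N}$ in $\Ot(L^2)$ operations from $\Ot(1)$ values $\varphi_t(S)$, with $L^{-O(1)}\le t\le L^{-1}$, each known to within a suitable power of $L$. Similarly, $\Ot(1)$ maps of Kriging variances give $T(a_1,a_2,a_3,1_{\{\bm{x}\}})$ for all sites $\bm{x}$ at once.
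\end{lemma}

The lemma combines the power series idea of \citet{musco2018} with inclusion and exclusion and binary expansions, which \citet{dudek2020} used to relate planar point patterns to cycles in graphs. The main work is to find a matrix product inside $T$. For small $\kappa$, the field is dominated by waves with frequencies on $\cZ$. An array $a$ couples the waves $\xi$ and $\eta$ through its Fourier coefficient at $\xi-\eta$. If $\xi$ and $\eta$ move along two transversal arcs, then $\xi-\eta$ sweeps out a two-dimensional region. The couplings between almost $L$ waves on one arc and almost $L$ waves on the other can therefore be prescribed independently, and four such couplings in a cycle form the trace of a product of four matrices. The proof has to separate this trace from the contributions of the rest of $\cZ$, which can be much more singular.

\subsection{Correcting the Vecchia Approximation}

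Suppose now that $p$ is not crossing. If $\cZ$ contains a segment, then by analyticity it contains the whole line through it. This line is not dense in the torus, so it has a rational direction. After a change of basis of $\Z^2$, which maps the grid into a square of side $O(L)$, every such line has the form $\omega_1=\theta$. Since $p\ge0$, it is then divisible by $1-\cos(\omega_1-\theta)$. Dividing repeatedly gives
\begin{align}\label{factor}
p(\om)=q(\omega_1)\,p_1(\om),
\end{align}
where $q$ and $p_1$ are nonnegative trigonometric polynomials and $p_1$ has finitely many zeros. The next lemma is a screening effect in the vertical direction that holds for every pattern.

\begin{lemma}\label{screenlemma}
If \eqref{factor} holds, there is $\delta_0\in(0,1]$, depending only on $p$, with the following property. Let $X$ be any subset of a square of side $O(L)$, let $V$ be diagonal with entries in $[0,L^{O(1)}]$, and let $L^{1/2}\le b\le L$. Then $(\Sigma_X+V)^{-1}=P+U$, where $P$ is polynomially conditioned, $P[\bm{x},\bm{y}]=0$ whenever $|x_2-y_2|>b$, and $U$ has numerical rank $k_0=\Ot(L^2b^{-1-\delta_0})$.
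\end{lemma}

When $b$ is close enough to $L$, the rank $k_0$ is smaller than $L$ by a power. There are $g=L/b$ rows of tiles. Let $B_j$ be the principal submatrix of $B$ for row $j$, and $B_{j,j+1}$ the one for rows $j$ and $j+1$. Conditioning each row only on its predecessor \citep{vecchia1988} replaces $B$ by the covariance matrix $\Bt$ with
\begin{align}\label{vecchia}
\Bt^{-1}=\sum_{j=1}^{g-1}\big[B_{j,j+1}^{-1}\big]-\sum_{j=2}^{g-1}\big[B_j^{-1}\big],\qquad
\det(\Bt)=\frac{\prod_{j=1}^{g-1}\det(B_{j,j+1})}{\prod_{j=2}^{g-1}\det(B_j)},
\end{align}
where brackets denote padding with zeros.

\begin{proposition}\label{vecchiaprop}
If \eqref{factor} holds and $L^{1/2}\le b\le L/2$, then $H=\Bt^{-1}B-I$ has numerical rank $2gk_0$.
\end{proposition}

The algorithm for Theorem \ref{easytheorem} evaluates \eqref{vecchia}, finds the range of $H$ by multiplying it by random vectors, and uses $\det(B)=\det(\Bt)\det(I+H)$. Combinations of low-rank and Vecchia approximations are well known; see \citet{kaminetz2026}. What Proposition \ref{vecchiaprop} adds is a bound on the rank needed to make the error negligible, uniformly over all patterns.

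\section{Application to Separable Models}\label{separablesection}

The instances behind Theorem \ref{hardtheorem} have a very long range and a very large nugget. They constrain any method whose cost is insensitive to the parameter values, but one may wonder whether the difficulty arises at values met in practice. We show that it does for
\begin{align}\label{separable}
K(\bm{h})=\exp\{-\lambda(|h_1|+|h_2|)/L\}.
\end{align}
This product of two first order autoregressions is a stationary GMRF with eight neighbors. With a nugget, it is a standard model for field trials \citep{gilmour1997}. It has unit variance, and its range is a fixed fraction of the side of the domain.

\begin{theorem}\label{separabletheorem}
Fix rational numbers $\lambda>0$ and $0<\sigma_1<\sigma_2$, and an admissible $w$. Suppose that the loglikelihood of \eqref{separable}, for all patterns $S$ and for $\sigma\in[\sigma_1,\sigma_2]$ only, is computable in $O(L^\beta)$ operations with $2\le\beta<w$. Then the triangles of any graph with $k$ vertices can be counted in $\Ot(k^{w-(w-\beta)^3/100})$ operations.
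\end{theorem}

Under the hypothesis of Corollary \ref{dichotomy}, nested dissection therefore has the optimal exponent for this model, and the Kronecker structure cannot lower it. The obstacle in the proof is that the power series for $\varphi_t$ diverges at a fixed nugget. We condition on the field at a sparse grid \citep{smolyak1963}, which makes the series converge, and show that the effect of the conditioning is cheap to compute.

\section{Discussion}\label{discussionsection}

On a complete grid, separable models have the simplest likelihoods, and \matern\ models need corrections for edge effects. With arbitrary missing values the order is reversed, if triangle counting is as hard as conjectured and $w_*>2$. The size of the neighborhood does not decide the matter. The lattice \matern\ model with $\alpha=2$ and the oscillating model with $\alpha=1$ both use twelve neighbors, and they fall on opposite sides of the dichotomy.

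The lower bounds are for worst-case patterns and for errors of size $L^{-C}$ with $C$ large. They do not exclude faster methods for random patterns, for models without a nugget, or for errors of order one in the loglikelihood, which are often acceptable in inference. Theorem \ref{easytheorem} counts operations in exact arithmetic, and we have not implemented it. Its saving is small, and hierarchical methods should be preferred for elliptic models. Its role is to show that crossing is the only obstruction to a better exponent. Finding the best exponent for each noncrossing $p$, and the analogous classification in three dimensions, are natural next problems.

\appendix

\section{Proofs}\label{proofsection}

Throughout, $L$ is large. We use standard facts about semialgebraic sets, including the Tarski--Seidenberg theorem and the \L ojasiewicz inequality \citep{bochnak1998}. We also use the nonuniform fast Fourier transform, which evaluates exponential sums between a grid of $m$ points and $m$ arbitrary frequencies, in one or two dimensions and in either direction, to any fixed polynomial accuracy in $\Ot(m)$ operations \citep{dutt1993,greengard2004}. Elementary functions are evaluated to $O(\log L)$ digits. Calls to a randomized algorithm are repeated $O(\log L)$ times, and medians are taken.

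\subsection{The Baseline}

\begin{proof}[Proof of Lemma \ref{covlemma}]
For fixed $\omega_1$, the Fej\'er--Riesz theorem shows that $f$ is proportional to $\prod_{j=1}^{\alpha r}|1-a_je^{i\omega_2}|^{-2}$, with $|a_j|<1$. Its Fourier coefficients $\gamma_h(\omega_1)$ in the variable $\omega_2$ therefore satisfy
\begin{align}\label{generating}
\sum_{h\ge0}\gamma_h(\omega_1)z^h=v(z)\Big/\prod_{j}(1-a_jz)
\end{align}
for a polynomial $v$ of degree at most $\alpha r$. Order the $a_j$ lexicographically. The real and imaginary parts of the $a_j$, and of the coefficients of $\kappa^{2\alpha}v$, are bounded semialgebraic functions of $\kappa$ and $\tan(\omega_1/4)\in(-1,1)$.

We apply the Yomdin--Gromov lemma in one variable, in its uniform form \citep{pila2006}. For every $d$, it covers $(-1,1)$ by the images of boundedly many maps $\chi$ on $(0,1)$, semialgebraic jointly in their argument and $\kappa$, such that $\chi$ and its compositions with the functions above have $C^{d+1}$ norm $O(1)$. By passing to subintervals, we may take the maps monotone, with disjoint images that omit finitely many points.

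By \eqref{generating}, for $h=O(L)$ the function $\gamma_h$ is a sum of $O(L^{\alpha r})$ terms, each a coefficient of $v$ times $O(L)$ factors $a_j$. After the substitution $\chi$, the $d$th derivative of the integrand in the remaining integral over $\omega_1$ is thus $O(\kappa^{-2\alpha}L^{\alpha r+d})$. A composite quadrature rule of order $d$ with step $L^{-1-\epsilon/2}$ has error $O(\kappa^{-2\alpha}L^{\alpha r-d\epsilon/2})$, which is small enough for a large constant $d$. At each node, we evaluate the semialgebraic functions by bisection and expand \eqref{generating} in $O(L)$ operations. One nonuniform transform for each $h_2\ge0$ then gives all the covariances, since $K(-\bm{h})=K(\bm{h})$. The total cost is $\Ot(L^{2+\epsilon/2})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tileprop}]
We have $\Sigma+V=W\Sigma_\Gamma W'+\Lambda$. The rows of $W$ indexed by $\Gamma$ form an identity matrix, so its singular values lie in $[1,L^{O(1)}]$, and $\Lambda$, $J$, and $B$ are polynomially conditioned. Parts (a) to (c) follow from the determinant lemma, the Woodbury formula, and
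\begin{align}\label{posterior}
\Cov(\bm{Z}_\Gamma\,|\,\bm{Y})=(\Sigma_\Gamma^{-1}+J)^{-1}=J^{-1}-J^{-1}B^{-1}J^{-1}.
\end{align}
The rows of $\Sigma^{-1}$ for sites in the interior of a tile are sparse and consist of the coefficients of $1/f$ \citep[Lemma 1]{guinness2015}. The density of the data in a tile, given the field on its frame, is a ratio of two Gaussian integrals over the interior. One involves these sparse rows, and the other has $V^{-1}$ added. Nested dissection eliminates the interior in $\sum_j O(4^j(b/2^j)^w)=O(b^w)$ operations \citep{lipton1979}. This gives the contributions of the tile to $\det(\Lambda)$, $J$, $W'\Lambda^{-1}\bm{Y}$, and $\bm{Y}'\Lambda^{-1}\bm{Y}$. Equation \eqref{posterior} gives the conditional covariance on each frame. Running through the elimination in reverse, one separator at a time, gives the conditional variances in the interior at the same cost \citep{erisman1975}. There are $(L/b)^2$ tiles.
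\end{proof}

\subsection{Crossing Models}

\begin{proof}[Proof of Lemma \ref{quarticlemma}]
The series for the logarithm gives, for $t\|\Sigma\|\le1/8$,
\begin{align*}
\varphi_{4t}(S)-4\varphi_{3t}(S)+6\varphi_{2t}(S)-4\varphi_t(S)=-6t^4\,\tr(\Sigma_S^4)+O(L^2t^5\|\Sigma\|^5).
\end{align*}
Taking $t$ to be a large negative power of $L$ yields $\tr(\Sigma_S^4)$ to any polynomial accuracy. For disjoint sets $S_1,\ldots,S_4$, write $S_I=\bigcup_{j\in I}S_j$. Then
\begin{align*}
\sum_{I\subset\{1,2,3,4\}}(-1)^{|I|}\,\tr(\Sigma_{S_I}^4)=8\,T(1_{S_1},1_{S_2},1_{S_3},1_{S_4}),
\end{align*}
because only the $24$ terms that use all four sets survive, and a trace is unchanged by rotating or reversing their order. After rounding to $O(\log L)$ binary digits, each $a_j$ is a linear combination of $O(\log L)$ indicators of subsets of its support. The first claim follows by multilinearity.

For the second claim, let $D$ be the diagonal indicator matrix of $S$. The Kriging variances are the diagonal entries of $(\Sigma^{-1}+tD)^{-1}=\sum_{j\ge0}(-t)^j(\Sigma D)^j\Sigma$. A third difference in $t$ extracts the diagonal of $(\Sigma D)^3\Sigma$. Inclusion and exclusion over three disjoint sets leaves six terms, whose sum at $\bm{x}$ is $2T(1_{S_1},1_{S_2},1_{S_3},1_{\{\bm{x}\}})$. We conclude as before.
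\end{proof}

\begin{proof}[Proof of Theorem \ref{hardtheorem}]
Fix $0<\delta<1/4$, and set $\kappa=L^{-A}$ for a large constant $A$ chosen in Step 3. In this proof, $\xi$, $\eta$, $u$, and $v_j$ denote points of the torus.

\vskip6pt
\noindent{\it Step 1: The zero set.} Call a point of $\cZ$ regular if, in some analytic coordinates $(s,n)$ around it, $p=n^{2m}$ for an integer $m\ge1$. Along each arc of $\cZ$, the order of vanishing of $p$ is constant outside a finite set. Hence all but finitely many points of $\cZ$ are regular.

Since $p$ is crossing, the image of the map $(\xi,\eta)\mapsto\xi-\eta$ on $\cZ\times\cZ$ has interior points. By Sard's theorem, the image contains a point $u_0$ all of whose preimages are pairs of regular points with nonparallel tangents. By compactness and the inverse function theorem, the preimages of points $u$ near $u_0$ form finitely many analytic {\it branches} $(\xi_\ell(u),\eta_\ell(u))$. Each map $u\mapsto2\eta_\ell(u)-\xi_\ell(u)$ is a local diffeomorphism. After moving $u_0$ slightly, we may therefore assume that $\cZ$ contains no progression $\xi,\xi-u_0,\xi-2u_0$.

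Fix small coordinate patches, in which $p=n^{2m}$, around the points $\xi_\ell(u_0)$ and $\eta_\ell(u_0)$. By compactness, there is $\rho>0$ such that:
\begin{itemize}
\item[(i)] if $\xi$ and $\xi-u_0$ are both within $\rho$ of $\cZ$, then their $\rho$-neighborhoods lie in the two patches of one branch;
\item[(ii)] the points $\xi$, $\xi-u_0$, and $\xi-2u_0$ are never all within $\rho$ of $\cZ$.
\end{itemize}
Define the mass of a patch to be $\mu=\kappa^{1/m-2\alpha}$, and note that $\mu\ge\kappa^{-\alpha}\ge\kappa^{-1}$. The integral of $f$ over the patch is $O(\mu)$, and for $A\ge2m$,
\begin{align}\label{mass}
\int_{|n|\le L^{-2}}(n^{2m}+\kappa^2)^{-\alpha}\,dn\asymp\mu .
\end{align}
Let branch $1$ have the largest product of its two masses, and call this product $M$. The choice does not depend on $\kappa$. By the \L ojasiewicz inequality, $\{p\le\kappa\}$ has measure $O(\kappa^c)$ for some $c\in(0,1]$. Since $M\ge\kappa^{-2\alpha}$,
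\begin{align}\label{totalmass}
\int f\,d\om\le\kappa^{-\alpha}+O(\kappa^{c-2\alpha})=O(\kappa^cM).
\end{align}

\vskip6pt
\noindent{\it Step 2: The test arrays.} Write the two arcs of branch $1$ as $\xi(s)$ and $\eta(t)$, each parameterized by a Cartesian coordinate. Restrict $s$ and $t$ to intervals so short that $u(s,t)=\xi(s)-\eta(t)$ is within $\rho/10$ of $u_0$ and in the domain of every branch. For $z=(s,t,\tilde s,\tilde t)$, put
\begin{align*}
v(z)=\big(u(s,t),\ u(\tilde s,t),\ u(\tilde s,\tilde t),\ u(s,\tilde t)\big).
\end{align*}
We say that a quadruple $v=(v_1,v_2,v_3,v_4)$ {\it closes} in branch $\ell$ if
\begin{align}\label{closing}
\eta_\ell(v_1)=\eta_\ell(v_2),\quad \xi_\ell(v_2)=\xi_\ell(v_3),\quad \eta_\ell(v_3)=\eta_\ell(v_4),\quad \xi_\ell(v_4)=\xi_\ell(v_1).
\end{align}
A branch is {\it aligned} if $v(z)$ closes in it for every $z$. Branch $1$ is aligned. In an aligned branch, $\xi_\ell(u(s,t))$ depends only on $s$, and $\eta_\ell(u(s,t))$ depends only on $t$. Their difference is $\xi(s)-\eta(t)$, so they are translates of $\xi(s)$ and $\eta(t)$ by one constant vector. By analyticity, we can choose a rational point $z_0=(s_0,t_0,\tilde s_0,\tilde t_0)$ such that $v(z_0)$ closes only in aligned branches.

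Let $\mathcal{G}$ be the product grid with a corner at $z_0$, spacing $L^{2\delta-1}$, and $k=\lfloor L^{1-3\delta}\rfloor$ values in each coordinate. It fills a cube of side at most $L^{-\delta}$. Let $\mathcal{V}_j$ be the set of $k^2$ values of $v_j(z)$ for $z\in\mathcal{G}$.

Let $\bm{d}_1,\ldots,\bm{d}_4$ be the tangent vectors $\dot\xi(s_0),\dot\eta(t_0),\dot\xi(\tilde s_0),\dot\eta(\tilde t_0)$. Cyclically consecutive ones are nonparallel. Four generic lines perpendicular to them therefore form a quadrilateral with distinct vertices, which we may place in $(0,1)^2$. Its vertices are a zero of the linear map
\begin{align*}
F(\bm{y}_1,\ldots,\bm{y}_4)=\big(\bm{d}_1'(\bm{y}_4-\bm{y}_1),\ \bm{d}_2'(\bm{y}_1-\bm{y}_2),\ \bm{d}_3'(\bm{y}_2-\bm{y}_3),\ \bm{d}_4'(\bm{y}_3-\bm{y}_4)\big).
\end{align*}
Choose smooth bump functions $g_j\ge0$ with disjoint supports in $(0,1)^2$, with $g_j$ positive at the $j$th vertex. Define
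\begin{align*}
e_j^{u}(\bm{x})=L^{-2}g_j(\bm{x}/L)\exp\{i(-1)^{j-1}u'\bm{x}\},\qquad
\Phi(v)=L^4M^{-2}\,T(e_1^{v_1},e_2^{v_2},e_3^{v_3},e_4^{v_4}).
\end{align*}
We claim that, uniformly for $v\in\mathcal{V}_1\times\cdots\times\mathcal{V}_4$,
\begin{align}\label{claim}
\Phi(v)=O(L^{-9})+\begin{cases}\Psi(z)&\text{if }v=v(z)\text{ for some }z\in\mathcal{G},\\ 0&\text{otherwise.}\end{cases}
\end{align}
Here $\Psi$ is a function on the cube whose real part is bounded below by a positive constant and whose derivatives of each order are bounded, uniformly in $L$.

\vskip6pt
\noindent{\it Step 3: Localization.} Let $G_j(\om)=L^{-2}\sum_{\bm{x}}g_j(\bm{x}/L)e^{i\om'\bm{x}}$ and $\hat g_j(\bm{\zeta})=\int g_j(\bm{y})e^{i\bm{\zeta}'\bm{y}}d\bm{y}$. By Poisson summation, $G_j(\om)-\hat g_j(L\om)$ is negligible on $[-\pi,\pi]^2$. In particular, $G_j$ is bounded, and it is negligible for $\|\om\|>L^{\delta-1}$. Substituting \eqref{model} gives
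\begin{align*}
T_{1234}=\int f(\xi)f(\eta)f(\tilde\xi)f(\tilde\eta)\,&G_1(v_1-\xi+\eta)\,G_2(\tilde\xi-\eta-v_2)\\
\times\,&G_3(v_3-\tilde\xi+\tilde\eta)\,G_4(\xi-\tilde\eta-v_4)\,d\xi\,d\eta\,d\tilde\xi\,d\tilde\eta .
\end{align*}
We discard three parts of this integral. The first is where some $G_j$ has an argument of norm above $L^{\delta-1}$. It is negligible, because $f\le\kappa^{-2\alpha}$. Outside it, $\tilde\xi$ is within $\rho/2$ of $\xi$, and $\eta$ and $\tilde\eta$ are within $\rho/2$ of $\xi-u_0$. The second part is where $\xi$ or $\xi-u_0$ is farther than $\rho$ from $\cZ$. There two of the factors $f$ are bounded, so by \eqref{totalmass} it contributes $O(\kappa^{2c}M^2)$. In the rest, by (i), all four frequencies lie in the patches of one branch. The third part is where one of them has $|n|>L^{-2}$. That factor is at most $L^{4m\alpha}$, and the other three integrate to $O(\kappa M^2)$.

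The terms $T_{1243}$ and $T_{1324}$ have similar integrals, but the signs of the exponents occur in the cyclic order $+,+,-,-$. Outside a negligible part, their four frequencies are therefore within $\rho/2$ of $\xi$, $\xi-u_0$, $\xi-2u_0$, and $\xi-u_0$ for some $\xi$. By (ii), one of these points is farther than $\rho$ from $\cZ$. If the middle point is, or if both end points are, then two factors $f$ are bounded. Otherwise one factor is bounded, and by (i) the other three integrate to $O(\kappa M^2)$. Thus both terms are $O(\kappa^cM^2)$. We fix $A$ so large that everything discarded so far is $O(L^{-13}M^2)$.

Suppose that some part of $T_{1234}$ remains in branch $\ell$. Projecting its four frequencies onto $\cZ$ shows that \eqref{closing} holds up to $O(L^{\delta-1})$, since $\xi_\ell$ and $\eta_\ell$ are Lipschitz. Because $v$ tends to $v(z_0)$, the branch is aligned. The $t$ coordinates of $v_1$ and $v_2$ then differ by $O(L^{\delta-1})$, which is less than the spacing of $\mathcal{G}$, so they are equal. The same applies to the other three coordinates, and hence $v=v(z)$ for some $z\in\mathcal{G}$. This proves the second case of \eqref{claim}.

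\vskip6pt
\noindent{\it Step 4: The weights.} In an aligned branch, choose the patch coordinates $\xi_\ell(s,n)$ and $\eta_\ell(t,n)$ so that at $n=0$ they are the translates of $\xi(s)$ and $\eta(t)$. For $v=v(z)$, substitute
\begin{align*}
\xi&=\xi_\ell(s+\lambda_1/L,n_1),&\eta&=\eta_\ell(t+\lambda_2/L,n_2),\\
\tilde\xi&=\xi_\ell(\tilde s+\lambda_3/L,n_3),&\tilde\eta&=\eta_\ell(\tilde t+\lambda_4/L,n_4).
\end{align*}
The part that remains from Step 3 has $|n_j|\le L^{-2}$ and $\lambda_j=O(L^\delta)$. With negligible error, we integrate instead over $|n_j|\le L^{-2}$ and $|\lambda_j|\le L^{2\delta}$, and we replace $G_j(\om)$ by $\hat g_j(L\om)$. Let $\Psi(z)$ be $L^4M^{-2}$ times the sum of these integrals over the aligned branches. This defines $\Psi$ on the whole cube.

The four factors $f$ now depend only on $n_1,\ldots,n_4$. The Jacobian is $L^{-4}$ times a smooth positive function. The argument of $\hat g_1$ is
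\begin{align*}
L\{\eta_\ell(t+\lambda_2/L,n_2)-\eta_\ell(t,0)\}-L\{\xi_\ell(s+\lambda_1/L,n_1)-\xi_\ell(s,0)\}=\lambda_2\dot\eta(t)-\lambda_1\dot\xi(s)+o(1),
\end{align*}
and each of its derivatives with respect to $z$ is $O(1+\|\bm{\lambda}\|)$. The other three arguments are analogous. Consecutive tangents are nonparallel, so the four arguments together have norm at least a constant times $\|\bm{\lambda}\|$, less $o(1)$. Since the $\hat g_j$ are Schwartz functions, their product and each of its derivatives in $z$ are $O((1+\|\bm{\lambda}\|)^{-5})$. With \eqref{mass}, this bounds the derivatives of $\Psi$.

By dominated convergence, $L^4$ times the integral over $\bm{\lambda}$ converges, uniformly in $z$ and the $n_j$, to a positive multiple of
\begin{align*}
\int_{\R^4}\hat g_1(\lambda_2\bm{d}_2-\lambda_1\bm{d}_1)\,\hat g_2(\lambda_3\bm{d}_3-\lambda_2\bm{d}_2)\,\hat g_3(\lambda_4\bm{d}_4-\lambda_3\bm{d}_3)\,\hat g_4(\lambda_1\bm{d}_1-\lambda_4\bm{d}_4)\,d\bm{\lambda}.
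\end{align*}
The integrand is the Fourier transform of the image of the measure $\prod_jg_j(\bm{y}_j)d\bm{y}_j$ under $F$. The map $F$ is onto $\R^4$, so this image has a smooth density with compact support. The density is positive at the origin by the choice of the $g_j$, and so the integral is positive by Fourier inversion. Every aligned branch therefore contributes a positive real part to $\Psi$, and by \eqref{mass} the contribution of branch $1$ is bounded away from zero. This completes the proof of \eqref{claim}.

\vskip6pt
\noindent{\it Step 5: The reduction.} Fix an integer $d\ge5/\delta$, and choose a nearly equispaced subgrid of $\mathcal{G}$ with $d+1$ values in each coordinate. Compute $\Phi(v(z))$ at its points by either part of Lemma \ref{quarticlemma}. Let $\Pi$ be the tensor product polynomial that interpolates the reciprocals of these values. Since $1/\Psi$ has bounded derivatives on a cube of side at most $L^{-\delta}$, we have $\Pi\Psi=1+O(L^{-5})$ on $\mathcal{G}$. Moreover, $\Pi$ is a sum of $O(1)$ products $\Pi_1(s,t)\Pi_3(\tilde s,\tilde t)$ of bounded functions.

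Let $A_1,\ldots,A_4$ be $k\times k$ binary matrices, indexed by the coordinate values of $\mathcal{G}$. For each of these products, form
\begin{align*}
a_1&=\sum_{s,t}\Pi_1(s,t)A_1[s,t]\,e_1^{u(s,t)},& a_2&=\sum_{\tilde s,t}A_2[t,\tilde s]\,e_2^{u(\tilde s,t)},\\
a_3&=\sum_{\tilde s,\tilde t}\Pi_3(\tilde s,\tilde t)A_3[\tilde s,\tilde t]\,e_3^{u(\tilde s,\tilde t)},& a_4&=\sum_{s,\tilde t}A_4[\tilde t,s]\,e_4^{u(s,\tilde t)}.
\end{align*}
Each arc is a nonsingular zero set of a partial derivative of $p$, so the required points on it can be found by bisection. Nonuniform transforms then give the arrays in $\Ot(L^2)$ operations. Their supports are disjoint, so Lemma \ref{quarticlemma} applies. By \eqref{claim} and multilinearity, the sum of $L^4M^{-2}T(a_1,a_2,a_3,a_4)$ over the products equals
\begin{align*}
\tr(A_1A_2A_3A_4)+O(k^4L^{-5})+O(k^8L^{-9}).
\end{align*}
The error tends to zero, and the trace is an integer, so we recover it exactly. If $A_1=A_2=A_3$ is the adjacency matrix of a graph and $A_4=I$, the trace is six times the number of triangles.

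For (b), take $A_3=I$. The Kriging variances give $T(a_1,a_2,a_3,1_{\{\bm{x}\}})$ for every $\bm{x}$. One more nonuniform transform gives $T(a_1,a_2,a_3,e_4^{u})$ for every $u\in\mathcal{V}_4$. These values correspond to all the matrices $A_4$ with a single nonzero entry, so they yield every entry of $A_1A_2$. In both cases the cost is $\Ot(L^\beta)=\Ot(k^{\beta/(1-3\delta)})$, and $\delta$ can be as small as we wish.
\end{proof}

\subsection{Noncrossing Models}

\begin{proof}[Proof of Lemma \ref{screenlemma}]
We alter $f$ appreciably only on a small set of frequencies, and then apply the argument of \citet{combes1973}. Let $\tau=(\log L)^2/b$. Write $p_1(\om)$ as $e^{-ir\omega_2}$ times a polynomial in $e^{i\omega_2}$. For each $\omega_1$, this polynomial is nonzero and has at most $2r$ roots $z_j$. Let $E$ be the set of $\om$ for which some root is within $C_2\tau$ of $e^{i\omega_2}$. Outside $E$, for real $|s|\le\tau$,
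\begin{align*}
\frac{p_1(\omega_1,\omega_2+is)}{p_1(\om)}=e^{rs}\prod_j\Big(1+\frac{(e^{-s}-1)e^{i\omega_2}}{e^{i\omega_2}-z_j}\Big)=1+O(1/C_2+\tau).
\end{align*}
The factor $q(\omega_1)$ does not change with $s$. For a large constant $C_2$, it follows that
\begin{align}\label{accretive}
\mathrm{Re}\,\{1/f(\omega_1,\omega_2+is)\}\ge\kappa^{2\alpha}/2\qquad\text{for }\om\notin E,\ |s|\le\tau .
\end{align}

Divide the torus into square cells of side between $\tau/2$ and $\tau$. We count the cells that meet $E$. On $E$ we have $p_1=O(\tau)$. By the \L ojasiewicz inequality, $E$ lies within distance $O(\tau^{\delta_0})$ of the finitely many zeros of $p_1$, for some $\delta_0\in(0,1]$. Each line of constant $\omega_1$ meets $E$ in a set of length $O(\tau)$. So $E$ has area $O(\tau^{1+\delta_0})$ and contains $O(\tau^{\delta_0-1})$ cells. Near a zero $\om^0$, the set $E$ is semialgebraic in the coordinates $\tan\{(\omega_j-\omega_j^0)/2\}$, with complexity bounded independently of $\tau$. Its boundary therefore consists of boundedly many points and arcs that are monotone in both coordinates, and each arc meets $O(\tau^{\delta_0}/\tau)$ cells. In all, $O(\tau^{\delta_0-1})$ cells meet $E$.

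Put $m=\lceil(\log L)^2\rceil$, $\rho=C_3m\tau$, and
\begin{align*}
\psi(t)=\big(1+(2-2\cos t)/\rho^2\big)^{-m}.
\end{align*}
Replacing $t$ by $t+is$, with $|s|\le\tau$, multiplies the expression in parentheses by $1+O(\tau/\rho)$. For a large constant $C_3$, we thus have $|\psi(t+is)-\psi(t)|\le\psi(t)/2$. Also, $\psi(t)\ge1/2$ for $|t|\le\tau$, and $\psi(t)\le2^{-m}$ for $2\rho\le|t|\le\pi$. For each cell that meets $E$, with horizontal side $I$ and center $\bm{c}$, take the function $1_I(\omega_1)\psi(\omega_2-c_2)$ and its reflection under $\om\mapsto-\om$. Let $h$ be the sum of all these functions, times a large constant, and set $f_0=1/(1/f+h)$.

On the strip $|s|\le\tau$, the function $1/f$ is bounded. The real part of $h$ is nonnegative, and for $\om\in E$ it exceeds $\sup|1/f|+1$. With \eqref{accretive}, this gives $\mathrm{Re}(1/f_0)\ge\kappa^{2\alpha}/2$ on the whole strip. Therefore $f_0$ is analytic in $\omega_2$ there, with $|f_0|\le2\kappa^{-2\alpha}$ and $\mathrm{Re}\,f_0\ge L^{-O(1)}$.

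Let $\Sigma^0_X$ be the covariance matrix on $X$ for the density $f_0$, and let $D$ be diagonal with entries $e^{\tau x_2}$. Shifting the contour shows that the entries of $D\Sigma^0_XD^{-1}$ are given by \eqref{model} with $f_0(\omega_1,\omega_2+i\tau)$ in place of $f$. Since $D$ commutes with $V$, the symmetric part of $D(\Sigma^0_X+V)D^{-1}$ has eigenvalues at least $L^{-O(1)}$. The inverse of that matrix therefore has norm $L^{O(1)}$. By the symmetry of $\Sigma_X^0+V$,
\begin{align*}
\big|(\Sigma^0_X+V)^{-1}[\bm{x},\bm{y}]\big|\le L^{O(1)}e^{-\tau|x_2-y_2|}.
\end{align*}
Let $P$ be $(\Sigma^0_X+V)^{-1}$ with the entries for $|x_2-y_2|>b$ set to zero. The change is negligible, so $P$ is polynomially conditioned.

Finally, $0\le f-f_0\le\kappa^{-4\alpha}h$ is negligible outside $O(\tau^{\delta_0-1})$ rectangles of size $\tau\times4\rho$. These are covered by $\Ot(L^2\tau^{1+\delta_0})$ disjoint squares of side at most $1/L$. Place the origin in $X$. On a square with center $\bm{c}$, replace $e^{i(\om-\bm{c})'\bm{x}}$ by its Taylor polynomial of degree $m$ in $\bm{x}$. The error is negligible, because $\|\bm{x}\|=O(L)$. The square then contributes a matrix of rank $O(m^2)$ to $\Sigma_X-\Sigma_X^0$. Hence $\Sigma_X-\Sigma^0_X$ has numerical rank $\Ot(L^2b^{-1-\delta_0})$. The identity $A^{-1}-A_0^{-1}=A^{-1}(A_0-A)A_0^{-1}$ transfers this bound to $U$.
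\end{proof}

\begin{proof}[Proof of Proposition \ref{vecchiaprop}]
Apply Lemma \ref{screenlemma} to the whole grid, and put $B^0=(W'PW)^{-1}$. This matrix is polynomially conditioned, and its inverse is block tridiagonal with respect to the rows of tiles. It is therefore the covariance matrix of a Markov chain, and the first formula in \eqref{vecchia}, applied to $B^0$, returns $(B^0)^{-1}$ exactly. By Proposition \ref{tileprop}(c), $B^{-1}-(B^0)^{-1}$ has numerical rank $k_0$. So does $B-B^0$, and so does the difference between the inverses of corresponding principal submatrices. The formula has $2g-3$ terms, so $\Bt^{-1}-B^{-1}$ has numerical rank $2gk_0$. Multiplying by $B$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{easytheorem}]
We may assume \eqref{factor}. Set $\gamma=\delta_0(w-2)/8$, let $g$ be a power of two within a factor two of $L^\gamma$, and enlarge the grid so that $b=L/g$ is an integer. Then
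\begin{align*}
2gk_0=\Ot(L^{1-\delta_0+3\gamma})\le k_1:=\lceil L^{1-\delta_0/2}\rceil\le b .
\end{align*}
We show that every step takes $\Ot(L^2b^{w-2})=\Ot(L^{w-\gamma(w-2)})$ operations, which proves the theorem with $c_p=\delta_0/9$. Lemma \ref{covlemma} and Proposition \ref{tileprop} are within this budget. The matrix $B$ has order $O(L^{1+\gamma})$. Writing it down and multiplying it by $O(k_1)$ vectors takes $O(L^{2+2\gamma}k_1^{w-2})=O(L^{w-2\gamma})$ operations, which is also within the budget.

We use the following case of \citet[Theorem 10.5]{halko2011}. Multiply a matrix $A$ by $2k$ independent standard normal vectors, with $k\ge2$, and let $Q$ have orthonormal columns whose span contains the results. Then the expected Frobenius norm of $A-QQ'A$ is at most $\sqrt3$ times the Frobenius distance from $A$ to the matrices of rank $k$. If $A$ has numerical rank $k$, then by Markov's inequality $A-QQ'A$ is negligible with probability at least $1-1/L$.

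\vskip6pt
\noindent{\it Step 1: Ranks within a strip.} Consider a strip made of one or two rows of tiles. Let $X_1$ and $X_2$ be adjacent rectangles of tiles, each with the full height of the strip. We claim that the cross covariance $\Sigma_{X_2X_1}$ has numerical rank $O(b)$. Extend $X_2$ by $b$ rows of sites above and below, and let $F$ consist of the $\alpha r$ layers of sites that surround the extended rectangle. With $A=\Sigma_{X_2\cup F}^{-1}$, the Markov property gives
\begin{align*}
\Sigma_{X_2X_1}=\Sigma_{X_2F}\Sigma_F^{-1}\Sigma_{FX_1}=-A_{X_2X_2}^{-1}A_{X_2F}\Sigma_{FX_1}.
\end{align*}
All but $O(b)$ sites of $F$ are at vertical distance greater than $b$ from $X_2$. By Lemma \ref{screenlemma}, $A_{X_2F}$ has numerical rank $O(b)+k_0=O(b)$, which proves the claim.

\vskip6pt
\noindent{\it Step 2: The Vecchia approximation.} Bisect each strip recursively into left and right halves, down to the width of one tile. Since $J$ is block diagonal, the block of $B$ that joins two halves is a submatrix of a cross covariance from Step 1. By stationarity, only $O(\log L)$ different such blocks occur among all the strips. Each has order $O(L)$, and the randomized method factors it with rank $O(b)$ and negligible error in $O(L^2b^{w-2})$ operations.

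We now apply the Woodbury formula and the determinant lemma from the bottom of the recursion upward, as in \citet{ambikasaran2016}. The inverse for a rectangle is stored as the inverses for its two halves plus a factored term of rank $O(b)$. Forming this term requires applying the two smaller inverses to $O(b)$ vectors, which takes $\Ot(db^{w-1})$ operations if the rectangle has $d$ frame sites. Thus $\Ot(Lb^{w-1})$ operations give the determinant for a strip, the blocks of its inverse for single tiles, and the product of its inverse with $O(b)$ vectors. There are fewer than $2L/b$ strips. By \eqref{vecchia}, we obtain the same three things for $\Bt$ in $\Ot(L^2b^{w-2})$ operations.

\vskip6pt
\noindent{\it Step 3: The correction.} We can now multiply $H$ or $H'$ by $2k_1$ vectors within the budget. By Proposition \ref{vecchiaprop}, the randomized method finds $Q$, with $2k_1$ columns, for which $H-QQ'H$ is negligible. The matrix $\Bt$ is polynomially conditioned, since it has the same diagonal as $B$ and its inverse is bounded by \eqref{vecchia}. Hence $I+H$ and its inverse have norm $L^{O(1)}$, and up to negligible errors,
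\begin{align*}
\log\det(B)&=\log\det(\Bt)+\log\det(I+Q'HQ),\\
B^{-1}&=\Bt^{-1}-Q(I+Q'HQ)^{-1}Q'H\Bt^{-1}.
\end{align*}
These formulas supply what Proposition \ref{tileprop} needs, within the budget. Every matrix inverted above has an inverse of norm $L^{O(1)}$. Errors of size $L^{-N}$ in the covariances therefore grow by at most a fixed power of $L$, and it suffices to take $N$ large in Lemma \ref{covlemma}. The randomized method is used $O(\log L)$ times, so the probability of failure tends to zero.
\end{proof}

\subsection{The Separable Model}

\begin{proof}[Proof of Theorem \ref{separabletheorem}]
Put $\epsilon=w-\beta$, so that $0<\epsilon\le w-2\le1$. Let $m=2^d$ be the least power of two with $m\ge2k$, and take $L=\lceil m^{1+\epsilon/6}\rceil$, $\theta=L/m$, and $\rho=e^{-\lambda/L}$. All our patterns lie in one square of the grid, which we label $\{0,\ldots,m\}^2$. Each likelihood evaluation costs $O(L^\beta)=O(m^{w-\epsilon/2})$.

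\vskip6pt
\noindent{\it Step 1: The quartic form.} Let $I_1=\{1,\ldots,k\}$ and $I_2=\{k+1,\ldots,2k\}$. Take $a_1,\ldots,a_4$ supported on $I_1\times I_1$, $I_2\times I_1$, $I_2\times I_2$, and $I_1\times I_2$. Define $k\times k$ matrices $A_1,\ldots,A_4$ by the entries
\begin{align*}
\rho^{-i-j}a_1(i,j),\qquad \rho^{i-j}a_2(i,j),\qquad \rho^{i+j}a_3(i,j),\qquad \rho^{j-i}a_4(i,j).
\end{align*}
For $i\in I_1$ and $j\in I_2$, the correlation $\rho^{|i-j|}$ factors as $\rho^{-i}\rho^{j}$. With $R$ the $k\times k$ matrix with entries $\rho^{|i-j|}$, it follows that
\begin{align*}
T_{1234}=\tr(A_1RA_2'RA_3RA_4'R).
\end{align*}
In $T_{1243}$, the first coordinates alternate between $I_1$ and $I_2$, so all four of their correlations factor. Summing over these coordinates leaves a product of two bilinear forms in $R$, which takes $O(k^2)$ operations. The same holds for $T_{1324}$, with the coordinates exchanged.

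The matrix $R^{-1}$ is tridiagonal with entries $O(L)$. Given an adjacency matrix $A$, we can therefore form $A_1=A_2'=A_3=AR^{-1}$ and $A_4=R^{-1}$ in $O(k^2)$ operations, and then $T_{1234}=\tr(A^3)$. By Lemma \ref{quarticlemma}, it remains to obtain $\varphi_t(S)$ at small $t$ from its values at $t\in[\sigma_2^{-2},\sigma_1^{-2}]$.

\vskip6pt
\noindent{\it Step 2: Conditioning on a sparse grid.} Let $d_0=\lfloor\frac14\log_2\theta\rfloor$, which is less than $d$. Let $\Omega$ be the union of the subgrids $2^i\Z\times2^j\Z$ of the square, over $0\le i,j\le d$ with $i+j=d+d_0$. Then
\begin{align*}
|\Omega|=\Ot(m\theta^{-1/4})=\Ot(m^{1-\epsilon/24}),
\end{align*}
and any subsquare of side $s$ contains $O(sd)$ sites of $\Omega$. Let $\Sigma^\Omega$ be the covariance matrix on the square given $\bm{Z}_\Omega$. We claim that $\|\Sigma^\Omega\|=\Ot(\theta^{-1/2})$.

For the one-dimensional autoregression on $\{0,\ldots,m\}$, let $P_i$ be the matrix that gives the conditional expectation from the values at multiples of $2^i$, for $0\le i\le d$, and set $P_{d+1}=0$. The matrices $P_i-P_{i+1}$ split the autoregression into independent parts, with covariance matrices $\Delta_i$. For $i<d$, $\Delta_i$ is at most the conditional covariance given the multiples of $2^{i+1}$. The latter is block diagonal, with blocks of order less than $2^{i+1}$ and diagonal entries $O(2^i/L)$. Hence $\|\Delta_i\|=O(4^i/L)$ for $i<d$, while $\|\Delta_d\|\le m+1=O(\theta4^d/L)$.

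Taking Kronecker products splits the field into independent parts with covariance matrices $\Delta_i\otimes\Delta_j$. The parts with $i+j\ge d+d_0$ are functions of $\bm{Z}_\Omega$. In each of the others, at most one index equals $d$. Therefore
\begin{align*}
\|\Sigma^\Omega\|\le\sum_{i+j<d+d_0}\|\Delta_i\|\,\|\Delta_j\|=O\big(d^2\theta\,4^{d+d_0}/L^2\big)=O(d^2\theta^{-1/2}),
\end{align*}
as claimed. This is at most a negative power of $L$. For every $N$, the function
\begin{align*}
\varphi^\Omega_t(S)=\log\det(I+t\Sigma_S^\Omega)
\end{align*}
is thus within $O(L^{-N})$ of a polynomial of bounded degree on $0\le t\le\sigma_1^{-2}$. Its values at boundedly many fixed points of $[\sigma_2^{-2},\sigma_1^{-2}]$ determine it at small $t$ to within $O(L^{-N})$. It is now enough to compute $\varphi_t(S)-\varphi^\Omega_t(S)$ for a given $t\in[0,\sigma_1^{-2}]$.

\vskip6pt
\noindent{\it Step 3: The effect of conditioning.} Let $Q$ be the precision matrix of the field on the square, a Kronecker product of two tridiagonal matrices. Let $D$ be the diagonal indicator matrix of $S$, and let $M_t$ be the Schur complement of $Q+tD$ on $\Omega$. The principal submatrix of $Q$ outside $\Omega$ is the inverse of $\Sigma^\Omega$ there, so
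\begin{align*}
\varphi_t(S)-\varphi_t^\Omega(S)=\log\det(M_t)-\log\det(M_0).
\end{align*}
Divide the square into tiles with sides of order $m^{1-\gamma}$, where $\gamma=\epsilon^2/100$, and let $\Gamma$ consist of the frame sites that are not in $\Omega$. Eliminate all sites outside $\Gamma\cup\Omega$ by nested dissection within the tiles. Retaining the sites of $\Omega$ enlarges the dense matrix for each subsquare by a factor $O(d)$ in order, so the cost is $\Ot(m^{w-\gamma(w-2)})$.

Let $F_t$ be the block of the resulting matrix on $\Gamma$. To obtain $M_t$, we must apply $F_t^{-1}$ to $|\Omega|$ vectors. Schur complements preserve the ordering of positive definite matrices, so $F_0\preceq F_t\preceq(1+t\|\Sigma^\Omega\|)F_0$. Moreover,
\begin{align*}
F_0^{-1}=\Sigma_\Gamma-\Sigma_{\Gamma\Omega}\Sigma_\Omega^{-1}\Sigma_{\Omega\Gamma}.
\end{align*}
Richardson iteration preconditioned by $F_0^{-1}$ therefore reaches any polynomial accuracy in $O(\log L)$ steps. Since $|\Gamma|=O(m^{1+\gamma})$, forming $F_0^{-1}$ and performing each step take
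\begin{align*}
\Ot\big(m^{2+2\gamma}\,m^{(1-\epsilon/24)(w-2)}\big)=\Ot(m^{w-\epsilon^2/50})
\end{align*}
operations, and the determinant of $M_t$ costs less. All the matrices inverted are polynomially conditioned, so polynomial accuracy suffices throughout. These steps are needed for $\Ot(1)$ pairs $(S,t)$, and the total cost is $\Ot(k^{w-\epsilon^3/100})$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abboud and Vassilevska Williams(2014)]{abboud2014}
Abboud, A. and Vassilevska Williams, V. (2014). Popular conjectures imply strong lower bounds for dynamic problems. In {\it Proc. 55th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Ambikasaran et al.(2016)]{ambikasaran2016}
Ambikasaran, S., Foreman-Mackey, D., Greengard, L., Hogg, D. W., and O'Neil, M. (2016). Fast direct methods for Gaussian processes. {\it IEEE Trans. Pattern Anal. Mach. Intell.}, 38:252--265.

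\bibitem[Angleitner et al.(2021)]{angleitner2021}
Angleitner, N., Faustmann, M., and Melenk, J. M. (2021). $\mathcal{H}$-inverses for RBF interpolation. arXiv:2109.05763.

\bibitem[Bebendorf and Hackbusch(2003)]{bebendorf2003}
Bebendorf, M. and Hackbusch, W. (2003). Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. {\it Numer. Math.}, 95:1--28.

\bibitem[Bochnak et al.(1998)]{bochnak1998}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). {\it Real Algebraic Geometry}. Springer.

\bibitem[Bunch and Hopcroft(1974)]{bunch1974}
Bunch, J. R. and Hopcroft, J. E. (1974). Triangular factorization and inversion by fast matrix multiplication. {\it Math. Comp.}, 28:231--236.

\bibitem[Combes and Thomas(1973)]{combes1973}
Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Comm. Math. Phys.}, 34:251--270.

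\bibitem[Demmel et al.(2007)]{demmel2007}
Demmel, J., Dumitriu, I., and Holtz, O. (2007). Fast linear algebra is stable. {\it Numer. Math.}, 108:59--91.

\bibitem[Dudek and Gawrychowski(2020)]{dudek2020}
Dudek, B. and Gawrychowski, P. (2020). Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. arXiv:2010.00348.

\bibitem[Dutt and Rokhlin(1993)]{dutt1993}
Dutt, A. and Rokhlin, V. (1993). Fast Fourier transforms for nonequispaced data. {\it SIAM J. Sci. Comput.}, 14:1368--1393.

\bibitem[Erisman and Tinney(1975)]{erisman1975}
Erisman, A. M. and Tinney, W. F. (1975). On computing certain elements of the inverse of a sparse matrix. {\it Comm. ACM}, 18:177--179.

\bibitem[Gao and Owen(2017)]{gao2017}
Gao, K. and Owen, A. (2017). Efficient moment calculations for variance components in large unbalanced crossed random effects models. {\it Electron. J. Statist.}, 11:1235--1296.

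\bibitem[George(1973)]{george1973}
George, A. (1973). Nested dissection of a regular finite element mesh. {\it SIAM J. Numer. Anal.}, 10:345--363.

\bibitem[Gilmour et al.(1997)]{gilmour1997}
Gilmour, A. R., Cullis, B. R., and Verbyla, A. P. (1997). Accounting for natural and extraneous variation in the analysis of field experiments. {\it J. Agric. Biol. Environ. Stat.}, 2:269--293.

\bibitem[Greengard and Lee(2004)]{greengard2004}
Greengard, L. and Lee, J.-Y. (2004). Accelerating the nonuniform fast Fourier transform. {\it SIAM Rev.}, 46:443--454.

\bibitem[Guinness and Ipsen(2015)]{guinness2015}
Guinness, J. and Ipsen, I. C. F. (2015). Efficient computation of Gaussian likelihoods for stationary Markov random field models. arXiv:1506.00138.

\bibitem[Halko et al.(2011)]{halko2011}
Halko, N., Martinsson, P. G., and Tropp, J. A. (2011). Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. {\it SIAM Rev.}, 53:217--288.

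\bibitem[Kaminetz and Webber(2026)]{kaminetz2026}
Kaminetz, E. and Webber, R. J. (2026). Everything is Vecchia: Unifying low-rank and sparse inverse Cholesky approximations. arXiv:2603.05709.

\bibitem[Lin et al.(2025)]{lin2025}
Lin, J. A., Ament, S., Balandat, M., Eriksson, D., Hern\'andez-Lobato, J. M., and Bakshy, E. (2025). Scalable Gaussian processes with latent Kronecker structure. arXiv:2506.06895.

\bibitem[Lindgren et al.(2011)]{lindgren2011}
Lindgren, F., Rue, H., and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: The stochastic partial differential equation approach. {\it J. R. Stat. Soc. B}, 73:423--498.

\bibitem[Lipton et al.(1979)]{lipton1979}
Lipton, R. J., Rose, D. J., and Tarjan, R. E. (1979). Generalized nested dissection. {\it SIAM J. Numer. Anal.}, 16:346--358.

\bibitem[Musco et al.(2018)]{musco2018}
Musco, C., Netrapalli, P., Sidford, A., Ubaru, S., and Woodruff, D. P. (2018). Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In {\it Proc. 9th Innovations in Theoretical Computer Science Conference}. arXiv:1704.04163.

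\bibitem[Nogler et al.(2026)]{nogler2026}
Nogler, J., Totschnig, A., and Vassilevska Williams, V. (2026). Asteroidal triples and friends in (likely necessary) matrix multiplication time. arXiv:2610.22133.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

\bibitem[Pila and Wilkie(2006)]{pila2006}
Pila, J. and Wilkie, A. J. (2006). The rational points of a definable set. {\it Duke Math. J.}, 133:591--616.

\bibitem[Rue and Held(2005)]{rue2005}
Rue, H. and Held, L. (2005). {\it Gaussian Markov Random Fields: Theory and Applications}. Chapman \& Hall/CRC.

\bibitem[Sch\"afer et al.(2021)]{schafer2021}
Sch\"afer, F., Katzfuss, M., and Owhadi, H. (2021). Sparse Cholesky factorization by Kullback--Leibler minimization. {\it SIAM J. Sci. Comput.}, 43:A2019--A2046.

\bibitem[Smolyak(1963)]{smolyak1963}
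Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. {\it Soviet Math. Dokl.}, 4:240--243.

\bibitem[Vecchia(1988)]{vecchia1988}
Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. {\it J. R. Stat. Soc. B}, 50:297--312.

\bibitem[Wilson et al.(2014)]{wilson2014}
Wilson, A. G., Gilboa, E., Nehorai, A., and Cunningham, J. P. (2014). Fast kernel learning for multidimensional pattern extrapolation. In {\it Advances in Neural Information Processing Systems 27}.

\end{thebibliography}

\end{document}
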